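\documentclass[11pt,a4paper]{article}
\usepackage[square,numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\Ror}{R_{\mathrm{or}}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{PolyShrink: Optimal Covariance Shrinkage for Multimodal Data With Block-Wise Missingness and Measurement Errors, and a Sharp Threshold for Its Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
Multimodal regression methods such as DISCOM and AdapDISCOM begin by shrinking the blocks of an available-case covariance matrix linearly. For a single modality, nonlinear shrinkage is known to match the best rotation-equivariant estimator, even one chosen with knowledge of the truth. We ask whether this is possible with several modalities, and find a phase transition. We construct a polynomial-time estimator, PolyShrink, that asymptotically matches the best of all estimators equivariant under rotations within modalities. It does so for every well-conditioned covariance matrix $\Sigma$ with $n\|\Sigma-I\|^2\le cp$, and hence for all well-conditioned matrices when the ratio $p/n$ of dimension to sample size is a large constant. With at least two modalities and a small ratio, no estimator can do this. For generic covariance matrices and $p/n\to0$, we locate the transition exactly. It occurs when the matrix of optimal linear shrinkage weights has spectral radius one. The results hold for Gaussian data with block-wise missingness and modality-specific measurement errors.

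\section{Introduction}
Biomedical cohorts record several modalities on each subject, such as imaging, fluid biomarkers and genotypes. Whole modalities are often absent, and each is measured with its own precision. The blocks of the covariance matrix are therefore estimated with unequal accuracy. How to regularize them is the first question for any covariance-based analysis.

The DISCOM method of Yu et al.\ \citep{yu} adapts the linear shrinkage of Ledoit and Wolf \citep{lw04}, with one weight within modalities and another between them. Bald\'e et al.\ \citep{balde} introduced AdapDISCOM, which gives each modality its own weight. Their Proposition~1 derives the weights from the Frobenius risk, as ratios of signal to signal plus noise. Block-specific shrinkage has since been used for dimension reduction \citep{kim}. Minimax rates with missing data are known for structured covariance matrices \citep{lounici,cai} and for regression \citep{risebrow}. Rates, however, cannot rank shrinkage rules whose risks differ by constant factors.

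For one modality there is a much sharper theory. An estimator that respects rotations can only modify the sample eigenvalues. Ledoit and P\'ech\'e \citep{lp} found the limit of the best such modification, and Ledoit and Wolf \citep{lw12} showed that it can be learned from the data. Lam \citep{lam} achieved this by sample splitting. There are extensions to other invariant noise models \citep{bun} and to a single cross-covariance block \citep{bbp}, and Semerjian \citep{semerjian} studied optimal denoisers through polynomials. In these problems the optimal rule acts on the eigenvalues or singular values of one matrix.

With several modalities, the natural symmetry is rotation within each modality, and this reduction disappears. The blocks cannot be diagonalized together. The covariance matrix has order $p^2$ invariants instead of $p$, and an oracle may use all of them. To our knowledge, it has not been determined whether such an oracle can be matched, even with complete data.

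In this manuscript we show that the answer depends on the signal-to-noise ratio. Our contributions are: (i) a computable estimator that matches the oracle, uniformly over well-conditioned $\Sigma$, when $n\|\Sigma-I\|^2/p$ is below a constant; (ii) a proof that no estimator does so beyond a larger constant, when $p/n$ is small; and (iii) the exact threshold for generic $\Sigma$, expressed through the linear shrinkage weights. Below that threshold, linear shrinkage is optimal among all equivariant estimators.

Several tools come from other fields. The recursion behind (i) adapts the Schwinger--Dyson method of Collins, Guionnet and Maurel-Segala \citep{cgm}; see Jekel \citep{jekel} for related approximations of conditional expectations in convex matrix models. One half of (iii) counts invariants, as in the study of the Hagedorn transition in gauge theory \citep{sundborg,aharony,pasukonis}. The other half amplifies a small amount of side information by a Kesten--Stigum argument \citep{ks}, as in community detection \citep{kanade}.

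We first describe the model, the oracle and the estimator, and then state the theorems. A discussion follows. All proofs are in the appendix.

\section{Method}
For a square matrix, $\Tr$ is the trace and $\tr$ is the trace divided by the size of the matrix. We write $\langle A,B\rangle=\tr(A^\top B)$ and $\|A\|_2^2=\langle A,A\rangle$, and $\|A\|$ is the operator norm. A \emph{word} in some matrices is a finite product of them. The letter $C$ denotes constants that do not depend on $n$ or $p$.

\subsection{Linear shrinkage and the equivariant oracle}
The $p$ predictors are divided into $K$ modalities. Let $\Pi_k$ be the coordinate projection on modality $k$, of rank $p_k$. A pattern is a nonempty set $S\subseteq\{1,\dots,K\}$, and $\Pi_S=\sum_{k\in S}\Pi_k$. For each $S$ in a family $\mathcal S$, we observe $n_S$ subjects
\[
z_i=\Pi_S(x_i+e_i),\qquad x_i\sim N(0,\Sigma),\qquad e_i\sim N(0,D),\qquad D=\sum_k\tau_k^2\Pi_k .
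\]
All $x_i$ and $e_i$ are independent, and the error variances $\tau_k^2\ge0$ are known. Put $n=\sum_Sn_S$ and $n_{kl}=\sum_{S\ni k,l}n_S$. Let $\widehat\Gamma_S$ be the average of $z_iz_i^\top$ over pattern $S$, with mean $\Gamma_S=\Pi_S(\Sigma+D)\Pi_S$. We rescale by setting
\[
\eta=\sqrt{p/n},\qquad B=\frac{\Sigma-I}{\eta},\qquad Y_S=\frac{\widehat\Gamma_S-\Pi_S(I+D)}{\eta},\qquad
\widetilde B=\sum_{k,l}\sum_{S\ni k,l}\frac{n_S}{n_{kl}}\Pi_kY_S\Pi_l .
\]
Thus $I+\eta\widetilde B$ is the unbiased available-case estimator of $\Sigma$.

For a $K\times K$ array $\alpha$, write $\alpha\circ A=\sum_{k,l}\alpha_{kl}\Pi_kA\Pi_l$. The linear shrinkage estimators are
\[
\widehat\Sigma_\alpha=I+\eta\,\alpha\circ\widetilde B,\qquad \alpha_{kl}=\alpha_{lk}\in[0,1].
\]
Apart from the choice of diagonal target, AdapDISCOM is the case $\alpha_{kk}=\alpha_k$ and $\alpha_{kl}=\alpha_C$ for $k\ne l$.

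Let $\OO=O(p_1)\times\dots\times O(p_K)$. An estimator $T$ is \emph{equivariant} if replacing every $z_i$ by $Uz_i$ replaces $T$ by $UTU^\top$, for all $U\in\OO$. Every $\widehat\Sigma_\alpha$ is equivariant. Define
\[
R(T,\Sigma)=\E_\Sigma\|T-\Sigma\|_2^2,\qquad \Ror(\Sigma)=\inf_{T\text{ equivariant}}R(T,\Sigma).
\]
The infimum is over all measurable equivariant rules, and the minimizer may depend on $\Sigma$. It has the following classical description.

\begin{proposition}\label{prop}
For positive definite $\Sigma$, the value $\Ror(\Sigma)$ is the Bayes risk for the uniform prior on the orbit $\{U\Sigma U^\top:U\in\OO\}$. It is attained by
\begin{equation}\label{oracle}
\Theta=\frac{\int_\OO U\Sigma U^\top e^{H(U)}\,dU}{\int_\OO e^{H(U)}\,dU},\qquad
H(U)=-\frac12\sum_Sn_S\Tr\big(U\Gamma_S^+U^\top\widehat\Gamma_S\big),
\end{equation}
where $dU$ is Haar measure and ${}^+$ denotes the pseudoinverse.
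\end{proposition}

\subsection{Polynomial shrinkage for multimodal data (PolyShrink)}
Our estimator replaces the linear combination of blocks by a combination of products of blocks.
\begin{enumerate}
\item Hold out $\lceil n_S/\sqrt p\,\rceil$ subjects from each pattern. Compute the matrices $Y_S'$ from the retained subjects, and $\widetilde B''$ from the held-out subjects, with the same $\eta$ as above.
\item Form all words $w$ of length at most $\lceil\log\log p\rceil$ in the matrices $Y_S'$ and $\Pi_k$. Let
\[
\mathcal K=\Big\{\sum_wa_ww:\ \sum_w|a_w|\le\log p\Big\}.
\]
\item Let $\widehat B$ be the point of $\mathcal K$ nearest to $\widetilde B''$ in $\|\cdot\|_2$. Return the matrix $\widehat\Sigma$ obtained from $I+\eta\widehat B$ by setting its negative eigenvalues to zero.
\end{enumerate}
The set $\mathcal K$ is closed under transposition, so $\widehat B$ is symmetric. The output is equivariant and positive semidefinite. The number of words is polylogarithmic in $p$, and step 3 is a convex quadratic program in their coefficients.

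\subsection{Theoretical Study}
Throughout, we make the following assumption on the design.

\medskip\noindent(\textbf{A1}). The number $K$, the family $\mathcal S$ and the variances $\tau_k^2$ are fixed, and every pair of modalities lies in some pattern. As $p\to\infty$, we have $p_k/p\to c_k>0$ and $n_S/n\to\nu_S>0$, and $p/n$ is bounded.

\medskip\noindent Complete cases are allowed but not required.

\subsubsection{Uniform Optimality}
\noindent(\textbf{A2}). The eigenvalues of $\Sigma$ lie in $[M^{-1},M]$, for a fixed $M>1$.

\begin{theorem}\label{thm1}
Assume (\textbf{A1}).

\noindent\textbf{Comparison with linear shrinkage.} For each fixed $L$, uniformly over $\Sigma$ with $\|\Sigma-I\|\le L\eta$,
\[
R(\widehat\Sigma,\Sigma)\le\min_\alpha R(\widehat\Sigma_\alpha,\Sigma)+o(p/n).
\]
\textbf{Comparison with the oracle.} There is $c>0$, depending only on $M$, $\mathcal S$, $(\tau_k)$, $(c_k)$ and $(\nu_S)$, such that
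\[
R(\widehat\Sigma,\Sigma)=\Ror(\Sigma)+o(p/n)
\]
uniformly over all $\Sigma$ that satisfy (\textbf{A2}) and $n\|\Sigma-I\|^2\le cp$.
\end{theorem}

\begin{remark}
The risk of the available-case estimator is of order $p/n$, so the remainder is negligible on the scale where shrinkage acts. No prior, sparsity or limiting spectrum is assumed for $\Sigma$. When $p/n\ge M^2/c$, the theorem covers every matrix satisfying (\textbf{A2}). Linear shrinkage does not have this property even for $K=1$ \citep{lp}.
\end{remark}

\subsubsection{A Sharp Threshold}
Optimal linear weights are governed by the energy of each block of $\Sigma-I$. We now take a matrix that is generic given these energies. A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/p$ above the diagonal and $2/p$ on it. Square roots of $K\times K$ arrays are entrywise.

\medskip\noindent(\textbf{A3}). We have $p/n\to0$ and $\Sigma=I+\eta\,\sqrt v\circ G$. Here $v$ is a fixed symmetric array with positive entries, and $G$ is a GOE matrix conditioned on $\|G\|\le3$.

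\medskip\noindent The conditioning event has probability tending to one. Define
\[
u_{kl}=\frac{(1+\tau_k^2)(1+\tau_l^2)}{\sum_{S\ni k,l}\nu_S},\qquad
\alpha^*_{kl}=\frac{v_{kl}}{v_{kl}+u_{kl}},\qquad
\Rlin=\sum_{k,l}c_kc_l\,v_{kl}(1-\alpha^*_{kl}).
\]
The weights $\alpha^*_{kl}$ are the block-by-block versions of those in \citep[Proposition 1]{balde}. Let $\varrho$ be the spectral radius of the $K\times K$ matrix $\alpha^*$.

\begin{theorem}\label{thm2}
Assume (\textbf{A1}) and (\textbf{A3}). Probabilities and expectations below refer to the draw of $\Sigma$.

\noindent\textbf{Attainable risk.} Both $\eta^{-2}R(\widehat\Sigma_{\alpha^*},\Sigma)$ and $\eta^{-2}R(\widehat\Sigma,\Sigma)$ converge to $\Rlin$ in probability. Every sequence of estimators $T$, equivariant or not, satisfies
\[
\liminf\eta^{-2}\,\E R(T,\Sigma)\ge\Rlin .
\]
\textbf{Below the threshold.} If $\varrho<1$, then $\eta^{-2}\Ror(\Sigma)\to\Rlin$ in probability.

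\noindent\textbf{Above the threshold.} If $\varrho>1$, there is $\Delta>0$ such that
\[
P\big(\eta^{-2}\Ror(\Sigma)\le\Rlin-\Delta\big)\longrightarrow1 .
\]
Consequently every sequence of estimators has $\E\{R(T,\Sigma)-\Ror(\Sigma)\}\ge(\Delta-o(1))\,p/n$.
\end{theorem}

\begin{remark}
For $K=1$ we have $\varrho=\alpha^*_{11}<1$, which explains why the classical theory has no transition. For weights of the AdapDISCOM form,
\[
\varrho<1\quad\Longleftrightarrow\quad\sum_{k=1}^K\frac{\alpha_C^*}{1-\alpha_k^*+\alpha_C^*}<1 .
\]
This reads $(\alpha_C^*)^2<(1-\alpha_1^*)(1-\alpha_2^*)$ for two modalities, and $K\alpha^*<1$ for a common weight. Given the weights, the threshold does not depend on the sizes of the modalities.

As an example, take three modalities with the four patterns $\{1,2,3\}$, $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ in equal proportions, and common values $v$ and $\tau^2$. With $t=v/(1+\tau^2)^2$, we get $\varrho=3t/(3t+4)+2t/(t+2)$. The transition is at $t=(\sqrt{13}-1)/3$.
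\end{remark}

\subsubsection{Existence of an Optimal Estimator}
Define the minimax regret
\[
\mathrm{Reg}=\inf_T\ \sup_{\Sigma\text{ satisfying }(\mathbf{A2})}\{R(T,\Sigma)-\Ror(\Sigma)\},
\]
where $T$ ranges over all estimators.

\begin{corollary}\label{cor}
Assume (\textbf{A1}), $K\ge2$ and $p/n\to\gamma\in(0,\infty)$. There are constants $0<\gamma_0\le\gamma_1<\infty$, not depending on $\gamma$, such that $\mathrm{Reg}\to0$ if $\gamma>\gamma_1$, and $\liminf\mathrm{Reg}>0$ if $\gamma<\gamma_0$.
\end{corollary}

Thus an asymptotically best equivariant estimator exists when subjects are scarce relative to predictors, and ceases to exist when they are plentiful.

\section{Discussion}
The threshold has a simple interpretation. The oracle knows the trace of every product of blocks of $\Sigma$ along a closed walk through the modalities. After orthogonalization, the squared correlation between such a trace and its sample version is the product of the shrinkage weights along the walk. Summing over walks gives $\sum_r\Tr\{(\alpha^*)^r\}$. When this series converges, the oracle's order $p^2$ invariants carry only a bounded amount of information about the data in the limiting Gaussian experiment. When it diverges, they can be used to recover part of the unknown rotations.

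Some questions remain. The exact threshold is proved for the ensemble (\textbf{A3}), and we do not treat $\varrho=1$. We do not identify the best constants in Corollary~\ref{cor}, or the value of the oracle risk above the threshold. We assume Gaussian data and known error variances. Finally, our results concern the covariance step of AdapDISCOM. They are asymptotic, and they make no claim about the Lasso fit that follows it.

\section{Conclusion}
The optimality theory of nonlinear shrinkage extends to block-missing multimodal data in high dimensions, where PolyShrink attains the equivariant oracle. It does not extend to all sample sizes. For generic covariance matrices, the weights of linear shrinkage determine where it stops.

\section{Appendix}
\subsection{Proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Every $U\in\OO$ commutes with $D$ and $\Pi_S$. Hence the likelihood of $U\Sigma U^\top$ is proportional to $e^{H(U)}$, and $\Theta$ is the posterior mean. An equivariant estimator has constant risk on the orbit, so its risk is at least the Bayes risk. By invariance of Haar measure, $\Theta$ is equivariant.
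\end{proof}

We use three standard facts. The first two follow from the Hanson--Wright inequality \citep{rv}, with a net argument for the first, when $\|\Sigma\|$ is bounded. With probability at least $1-2e^{-x}$,
\begin{equation}\label{opnorm}
\|\widehat\Gamma_S-\Gamma_S\|\le C\big\{\sqrt{(p+x)/n}+(p+x)/n\big\}.
\end{equation}
If $\widetilde B''$ is computed from at least $\delta n_S$ subjects of each pattern, and $T$ is fixed, then with probability at least $1-Ce^{-x}$,
\begin{equation}\label{valid}
|\langle T,\widetilde B''-B\rangle|\le C\|T\|\Big\{\sqrt{\frac{x}{\delta p^2}}+\frac{\eta x}{\delta p^2}\Big\}.
\end{equation}
Finally, if $\widehat B$ is nearest to $\widetilde B''$ in a compact set $\mathcal K$, expanding the squares gives
\begin{equation}\label{select}
\|\widehat B-B\|_2^2\le\min_{T\in\mathcal K}\|T-B\|_2^2+4\max_{T\in\mathcal K}|\langle T,\widetilde B''-B\rangle| .
\end{equation}

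Call a sequence of random matrices $\Xi$ \emph{approximable} by a family of matrices if the following holds. For every $\delta>0$ there are $d$ and $\Lambda$ such that, for large $p$ and with probability at least $1-\delta$, the matrix $\Xi$ is within $\delta$ in $\|\cdot\|_2$ of a sum $\sum a_ww$ over words of length at most $d$, with $\sum|a_w|\le\Lambda$. The coefficients may be random. By convex duality, the distance from $\Xi$ to this set of sums is
\begin{equation}\label{dual}
\max_{\|\Psi\|_2\le1}\Big\{\tr(\Psi\Xi)-\Lambda\max_w|\tr(\Psi w)|\Big\}.
\end{equation}

\begin{lemma}\label{rec}
Let $\kappa\ge1$, $t=1/(4\kappa+1)$, $0\le\varepsilon\le t^2/12$, $\ell\ge0$ and $d\ge2$. Suppose that $0\le L_r\le2$ for $0\le r\le d+2$, and that
\[
L_r\le\ell+\kappa\sum_{j<r}L_j+\varepsilon(L_r+L_{r+1}+L_{r+2})\qquad(0\le r\le d).
\]
Then $L_1+L_2\le t^{-2}(3\ell+2t^{d+1})$.
\end{lemma}

\begin{proof}
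Put $s=\sum_{r\le d}t^rL_r$. Multiplying by $t^r$ and summing gives
$s\le\frac54\ell+\frac14s+\frac14(s+4t^{d+1})$. Hence $s\le3\ell+2t^{d+1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
It suffices to argue along an arbitrary sequence of admissible $\Sigma$. In both parts $\|B\|$ is bounded.

\medskip\noindent\textbf{Step 1}: reduction to approximability.

By \eqref{opnorm}, $(\E\|Y_S'\|^q)^{1/q}\le C$ for $q\le p$. So the number of words used by PolyShrink and their expected operator norms are polylogarithmic in $p$. Apply \eqref{valid} with $\delta=p^{-1/2}$, conditionally on the retained subjects. The last term in \eqref{select} then has expectation at most $p^{-3/4}(\log p)^C$. Removing negative eigenvalues cannot increase the loss. Therefore
\begin{equation}\label{agg}
\eta^{-2}R(\widehat\Sigma,\Sigma)\le\E\min_{T\in\mathcal K}\|T-B\|_2^2+o(1).
\end{equation}
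Since a fraction $O(p^{-1/2})$ of each pattern is held out, $\E\|Y_S-Y_S'\|_2^2=O(p^{-1/2})$. The matrix $\alpha\circ\widetilde B$ is a bounded combination of the words $\Pi_kY_S\Pi_l$. Replacing $Y_S$ by $Y_S'$ in it proves the first part.

For the second part, it is enough to show that
\begin{equation}\label{goal}
(\Theta-I)/\eta\ \text{ is approximable by the matrices }Y_S\text{ and }\Pi_k .
\end{equation}
Indeed, its distance to $\mathcal K$ then tends to zero in probability. This distance is at most $\|B\|$ because $0\in\mathcal K$, so it also tends to zero in mean square. Now \eqref{agg} gives $R(\widehat\Sigma,\Sigma)\le\Ror(\Sigma)+o(\eta^2)$. The reverse inequality holds by equivariance.

Steps 3--5 prove \eqref{goal} for $\eta>\eta_0$, with $\eta_0$ depending only on $M$ and the design constants in the theorem. Step 2 proves it for $\eta\le\eta_0$, when $c\le1$ is small enough in terms of $\eta_0$. Passing to subsequences combines the two cases.

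\medskip\noindent\textbf{Step 2}: the case $\eta\le\eta_0$.

By \eqref{opnorm}, $\max_S\|Y_S\|\le C_0$ with probability tending to one, where $C_0\ge1$ does not depend on $c$. Fix such data, and write $\E_*$ for expectation over $U$ with density proportional to $e^H$. Put $A_S=\Gamma_S^+-\{\Pi_S(I+D)\}^+$, so that $\|A_S\|\le M\|\Sigma-I\|\le M\sqrt c\,\eta$. Up to a term free of $U$,
\[
H(U)=-\frac\eta2\sum_Sn_S\Tr(UA_SU^\top Y_S).
\]

Fix $\Psi$ with $\|\Psi\|_2\le1$. A \emph{marked word} is a product of exactly one $\Psi$, some projections $\Pi_k$, some observed letters $Y_S/C_0$, and some hidden letters $UAU^\top$. Each $A$ is a fixed matrix with $\|A\|\le1$. The weight of the word is its number of observed and hidden letters. Let $L_r\le1$ be the supremum of $\E_*|\tr P|$ over marked words $P$ of weight $r$. Let $\ell_d$ be the maximum of $|\tr P|$ over marked words of weight at most $d$ with no hidden letter.

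Consider a marked word $P$ of weight $r$ with a hidden letter. If two hidden letters are cyclically separated only by projections, they merge into one, and $\E_*|\tr P|\le L_{r-1}$. Otherwise, rotate $P$ so that it starts with a hidden letter. Write $P=P_i'X_iP_i''$, where $X_i$ is the $i$th hidden letter. Thus $P_1'=I$.

Fix $k$ and consider the vector field $\dot U=VU$ on $\OO$, with $V=\Pi_k(P-P^\top)\Pi_k$. For coordinates $a,b$ in modality $k$, let $E_{ab}$ be the skew matrix with entries $1$ at $(a,b)$ and $-1$ at $(b,a)$, and $E_{aa}=0$. Then $\dv V=\sum_{a,b}\partial_{E_{ab}}P_{ab}$ and $\partial_{E_{ab}}X_i=[E_{ab},X_i]$. For any matrices $Q,Q'$,
\[
\sum_{a,b}(QE_{ab}Q')_{ab}=\Tr(\Pi_kQ)\Tr(\Pi_kQ')-\Tr(\Pi_kQ\Pi_kQ'^\top).
\]
With $\tr_kQ=\tr(\Pi_kQ)$, the function $F=p^{-2}(\dv V+\partial_VH)$ therefore equals
\begin{equation}\label{sd1}
\begin{split}
F={}&\sum_i\big\{\tr_k(P_i')\tr_k(X_iP_i'')-\tr_k(P_i'X_i)\tr_k(P_i'')\big\}\\
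&-\sum_S\frac{n_S}{n\eta}\tr\big(\Pi_kP\Pi_k[UA_SU^\top,Y_S]\big)+O(r/p).
\end{split}
\end{equation}
Integration by parts gives $\E_*F^2=-p^{-2}\E_*\partial_VF$. Each term of $\partial_VF$ is a product of normalized traces with a bounded coefficient. It contains two factors $\Psi$ or $\Psi^\top$, and its other factors have bounded operator norm. By Cauchy--Schwarz, $|\partial_VF|\le C_r$. Hence $\E_*|F|\le C_r/p$.

The first term in \eqref{sd1} is $(p_k/p)\tr_kP$. In every other product in that sum, the factor containing $\Psi$ has weight less than $r$; for the last product this uses that no merging is possible. Each weight occurs at most four times, and the factor without $\Psi$ is at most one in absolute value. Solving for $\tr_kP$ and summing over $k$, we obtain for $r\le d$
\[
L_r\le\ell_d+C_d/p+\kappa\sum_{j<r}L_j+C\sqrt c\,L_{r+2},
\]
where $\kappa$ and $C$ do not depend on $r$, $d$ or $c$. For small $c$, Lemma~\ref{rec} applies. Since $\|B\|\le1$,
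\[
|\tr\{\Psi(\Theta-I)/\eta\}|=|\E_*\tr(\Psi UBU^\top)|\le L_1\le t^{-2}(3\ell_d+3C_d/p+2t^{d+1}).
\]
This holds for every $\Psi$ and $d$. By \eqref{dual}, it proves \eqref{goal}.

\medskip\noindent\textbf{Step 3}: an identity for the case $\eta>\eta_0$.

We now work with $n\times n$ matrices. Put $\epsilon=1/\eta\le1$, which is bounded away from zero by (\textbf{A1}). The constants $C$, $C_1$ and $\kappa$ below do not depend on $\epsilon$ or on word lengths. The $o(1)$ terms may depend on both.

Let $Z$ be the $p\times n$ matrix with columns $z_i/\sqrt p$, and let $J_S$ project $\R^n$ on the subjects with pattern $S$. Write $Z=\sum_S\Gamma_S^{1/2}\xi J_S$, where $\xi$ has independent $N(0,1/p)$ entries. For a deterministic $p\times p$ matrix $b$, put
\[
W(b)=\epsilon^{-1}\{\xi^\top b\,\xi-(\tr b)I_n\}.
\]
The Gram matrices $g_k=Z^\top\Pi_kZ$ determine the orbit of the data under $\OO$. With $b^k_{SS'}=\Gamma_S^{1/2}\Pi_k\Gamma_{S'}^{1/2}$ and $\bar g_k=\tr\{\Pi_k(\Sigma+D)\}\ge1/C$, they satisfy
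\begin{equation}\label{gram}
g_k=\bar g_k\sum_{S\ni k}J_S+\epsilon h_k,\qquad h_k=\sum_{S,S'}J_SW(b^k_{SS'})J_{S'} .
\end{equation}
By Hanson--Wright and a net, there is $C_1\ge1$ such that each $h_k$, and each fixed $W(b)$ with $\|b\|\le1$, has operator norm at most $C_1$ with probability $1-O(e^{-n})$.

Let $\Psi$ be a measurable function of $g=(g_k)$, with values in $\R^{n\times n}$ and $\|\Psi\|_2\le1$. A marked word now consists of one $\Psi$ or $\Psi^\top$, projections $J_S$, observed letters $h_k$ of weight one, and hidden letters $W(b)$, $\|b\|\le1$, of weight two. All derivatives below treat $\Psi$ as constant.

For a vector field $f$ on $\R^{p\times n}$, define $\mathcal Df=(pn\epsilon)^{-1}\{p\Tr(\xi^\top f)-\dv f\}$. The linear maps $E\mapsto AEA'$ and $E\mapsto AE^\top A'$ have divergences $\Tr A\Tr A'$ and $\Tr(A^\top A')$. As $pn\epsilon=n^2/\epsilon$, a marked word $Q$ satisfies
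\begin{equation}\label{sd2}
\mathcal D(b\xi Q)=\tr\{W(b)Q\}-\sum_{Q=Q'W(b')Q''}\tr\big[Q'\{\tr(b'b)I_n+\epsilon W(b'b)\}\big]\tr Q''+o(1)
\end{equation}
in $L^1$. The sum runs over the letters of $Q$, and an observed letter is expanded by \eqref{gram} when it is differentiated.

Suppose that $Q=J_{S'}QJ_S$, that $\|b\|\le C$, and that $\langle b,b^k_{SS'}\rangle=0$ for all $k$. We modify the field $b\xi Q$ so that it preserves $g$. Put
\[
\Phi=\Gamma_S^{1/2}b\,\xi Q,\qquad V=\sum_k\bar g_k^{-1}\Pi_k(\Phi Z^\top-Z\Phi^\top)\Pi_k,
\]
\[
f=b\xi Q+\sum_{S_1}(\Gamma_{S_1}^+)^{1/2}(VZ-\Phi)J_{S_1}.
\]
The velocity of $Z$ along $f$ is $VZ$. Since $V$ is skew and block-diagonal, $f$ preserves $g$. By \eqref{gram} and the orthogonality imposed on $b$,
\[
VZ-\Phi=\epsilon\sum_k\bar g_k^{-1}\Pi_k\Big\{\Phi h_k-ZQ^\top\sum_{S_1}W(b^\top b^k_{SS_1})J_{S_1}\Big\}.
\]
Thus
\begin{equation}\label{field}
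f=b\xi Q+\epsilon\sum_ja_j\xi Q_j,
\end{equation}
with at most $C$ terms. Here the $a_j$ are deterministic with $\|a_j\|\le C$, and each $Q_j$ is a marked word whose weight exceeds that of $Q$ by at most two.

For constant $\Psi$, the field $f$ annihilates all smooth functions of $g$. Gaussian integration by parts along $f$ therefore holds conditionally on $g$. By linearity in $\Psi$, it also holds for $\Psi=\Psi(g)$. This gives
\begin{equation}\label{small}
\E(\mathcal Df)^2=(pn\epsilon)^{-1}\E\,\partial_f(\mathcal Df)=o(1).
\end{equation}
For the last equality, each term of $\partial_f(\mathcal Df)$ is a product of normalized traces containing two marks in total. As in Step 2, it is bounded by a fixed polynomial in $\|\xi\|$, which has bounded moments.

\medskip\noindent\textbf{Step 4}: the recursion for $\eta>\eta_0$.

Let $L_r$ be the supremum of $C_1^{-r}\E|\tr P|$ over marked words of weight $r$, so $L_r\le1+o(1)$. Let $\ell_d=\E\max_w|\tr(\Psi w)|$, where $w$ ranges over words in the $h_k$ and $J_S$ of weight at most $d$.

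Take a marked word of weight $r$ with a hidden letter. Its trace is a sum of $|\mathcal S|^2$ terms $\tr\{W(b)Q\}$, where $Q=J_{S'}QJ_S$ has weight $r-2$. Decompose orthogonally
\[
b=b^\perp+\sum_{k\in S\cap S'}t_kb^k_{SS'} .
\]
By (\textbf{A2}), $\|\sum_kt_kb^k_{SS'}\|_2^2\ge M^{-2}\sum_kt_k^2p_k/p$. Hence $|t_k|$ and $\|b^\perp\|$ are at most $C$. Since $J_SW(b^k_{SS'})J_{S'}=J_Sh_kJ_{S'}$, the second part of $b$ contributes words of weight $r-1$.

For $b^\perp$, combine \eqref{sd2}, \eqref{field} and \eqref{small}. Up to $o(1)$ in $L^1$, they express $\tr\{W(b^\perp)Q\}$ as a sum of products of at most two traces. The products coming from $b^\perp\xi Q$ have total weight at most $r-1$ and coefficients at most $C$. The others have total weight at most $r+2$ and coefficients at most $C\epsilon$.

The weight of the marked factor changes strictly as the cut moves along either side of the mark. So each weight occurs at most $C$ times. An unmarked factor of weight $j$ is at most $C_1^j$ outside an event of exponentially small probability. Consequently, for $r\le d$,
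\[
L_r\le\ell_d+o(1)+\kappa\sum_{j<r}L_j+C\epsilon(L_r+L_{r+1}+L_{r+2}).
\]
Choose $\eta_0$ so large that Lemma~\ref{rec} applies. For $\|b\|\le1$ we get
\[
\E\tr\big(\Psi\,\E[W(b)\mid g]\big)\le C_1^2L_2\le C\ell_d+Ct^{d+1}+o(1),
\]
uniformly in the function $\Psi$. Choosing $\Psi(g)$ to attain \eqref{dual} and using Markov's inequality shows that $\E[W(b)\mid g]$ is approximable by the $h_k$ and $J_S$. By \eqref{gram}, it is also approximable by the $g_k$ and $J_S$.

\medskip\noindent\textbf{Step 5}: return to the oracle.

Let $P_k=\Pi_kZg_k^+Z^\top\Pi_k$ be the projection on the range of $\Pi_kZ$. By equivariance, $\Theta$ commutes with every orthogonal transformation of the range of $\Pi_k-P_k$. Hence, for some numbers $|s_k|\le M$,
\begin{equation}\label{stab}
\Theta=\sum_ks_k(\Pi_k-P_k)+\sum_{k,l}\Pi_kZg_k^+\,(Z^\top\Pi_k\Theta\Pi_lZ)\,g_l^+Z^\top\Pi_l .
\end{equation}
The conditional law of the data given their orbit is that of $U^\top Z$, with $U$ drawn as in \eqref{oracle}. Therefore
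\[
Z^\top\Pi_k\Theta\Pi_lZ=\E[Z^\top\Pi_k\Sigma\Pi_lZ\mid g].
\]
The matrix inside the expectation is a sum of terms $J_S\{(\tr b)I_n+\epsilon W(b)\}J_{S'}$ with $\|b\|\le C$. Step 4 shows that the conditional expectation is approximable by the $g_k$ and $J_S$.

Increase $\eta_0$ so that $\epsilon C_1\le\bar g_k/2$. By \eqref{gram}, the nonzero eigenvalues of $g_k$ lie in $[\bar g_k/2,3\bar g_k/2]$ with probability tending to one. On this event $\|Z\|$ is bounded, and $g_k^+$ can be approximated in operator norm by polynomials in $g_k$.

Finally, $ZJ_SZ^\top=(n_S/p)\widehat\Gamma_S$. So for each word $w$ in the $g_k$ and $J_S$, the matrix $ZwZ^\top$ is a polynomial in the $Y_S$ and $\Pi_k$ with bounded coefficients. Substitution in \eqref{stab} proves \eqref{goal}.
\end{proof}

For Theorem~\ref{thm2} we compare the data with the Gaussian observation
\[
Y=B+\sqrt u\circ G',
\]
and we use the auxiliary observation $Y^\delta=\sqrt\delta\,B+G''$. Here $G'$ and $G''$ are independent GOE matrices. Mutual information is denoted by $\mathcal I$.

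\begin{lemma}\label{transfer}
Assume (\textbf{A1}) and $p/n\to0$. Uniformly over priors supported on $\{\|B\|\le L\}$ and over $\delta\in[0,1]$,
\[
\mathcal I(B;\mathrm{data},Y^\delta)=\mathcal I(B;Y,Y^\delta)+o(p^2).
\]
Moreover, the data and $Y$ can be coupled so that $\E\|\widetilde B-Y\|_2^2\to0$, uniformly over $\|B\|\le L$.
\end{lemma}

\begin{proof}
Work on the range of $\Pi_S$. Let $b_S$ and $y_S$ be the restrictions of $B$ and $Y_S$, multiplied on both sides by $(I+D)^{-1/2}$. We can write
\[
I+\eta y_S=(I+\eta b_S)^{1/2}(I+\eta w_S)(I+\eta b_S)^{1/2},
\]
where the $I+\eta w_S$ are independent white sample covariance matrices. Thus $\|y_S-b_S-w_S\|\le C\eta\|w_S\|$.

Let $G_S$ be independent GOE matrices restricted to these ranges. The spectral distributions of $w_S$ and $\nu_S^{-1/2}G_S$ converge to the same semicircle law \citep{baiyin}, and their operator norms have bounded moments. Both matrices are orthogonally invariant. Giving them the same Haar eigenvectors and ordered eigenvalues yields $\E\|w_S-\nu_S^{-1/2}G_S\|_2^2\to0$.

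Put $y_S^0=b_S+\nu_S^{-1/2}G_S$. Undoing the scaling and averaging each block over the patterns, with weights proportional to $\nu_S$, gives a sufficient statistic for $(y_S^0)$ with the law of $Y$. This proves the coupling claim.

By Taylor expansion, the log-likelihood ratio of the data at $B'$ against $0$ is
\[
\sum_S\frac{p\,n_S}{2n}\Big\{\Tr(b_S'y_S)-\frac12\Tr(b_S'^2)\Big\}+O\Big(\eta p^2\big(1+\max_S\|y_S\|\big)\Big),
\]
uniformly over $\|B'\|\le L$. The log-likelihood ratio of $(y_S^0)$ is the same sum, with $y_S^0$ and $\nu_S$ in place of $y_S$ and $n_S/n$. So the supremum over $B'$ of their difference has expectation $o(p^2)$. Adding $Y^\delta$ adds the same term to both. For a prior $\pi$ and log-likelihood $\lambda$, the mutual information is $\E\{\lambda(B)-\log\int e^{\lambda}d\pi\}$, and the claim follows.
\end{proof}

\begin{lemma}\label{count}
Let $B=\sqrt v\circ G$ with $G$ an unconditioned GOE matrix, and let $\mathcal O$ be the orbit of $B$. If $\varrho<1$, then for every $p$,
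\[
\mathcal I(\mathcal O;Y)\le\frac{K\varrho}{(1-\varrho)^2}.
\]
\end{lemma}

\begin{proof}
Corresponding entries of $B$ and $Y$ in block $(k,l)$ have correlation $(\alpha^*_{kl})^{1/2}$. Let $m=(m_{kl})_{k\le l}$ record a degree in each block. On Hermite polynomials of multidegree $m$, the operator $\phi\mapsto\E[\phi(B)\mid Y]$ has squared singular value $(\alpha^*)^m=\prod_{k\le l}(\alpha^*_{kl})^{m_{kl}}$.

The density of $(\mathcal O,Y)$ relative to the product of its marginals is the kernel of this operator restricted to $\OO$-invariant functions. Its second moment under the product law is therefore $\sum_mN_m(\alpha^*)^m$, where $N_m$ is the dimension of the space of invariant Hermite polynomials of multidegree $m$. Taking leading terms identifies this space with the invariant homogeneous polynomials of multidegree $m$.

By the first fundamental theorem for orthogonal groups, invariant tensors are spanned by complete pairings of indices \citep[Section 5.3]{gw}. Applied to each factor of $\OO$, this shows that the invariant polynomials are spanned by products of traces $\Tr(\Pi_{k_1}B\,\Pi_{k_2}B\cdots\Pi_{k_r}B)$. These traces are indexed by closed walks $w$ on $\{1,\dots,K\}$.

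Let $\alpha_w$ be the product of the weights along $w$. Each weight is at most $\varrho$, so $\alpha_w\le\varrho$. By Jensen's inequality,
\[
\mathcal I(\mathcal O;Y)\le\log\sum_mN_m(\alpha^*)^m\le\log\prod_w\frac1{1-\alpha_w}
\le\frac1{1-\varrho}\sum_{r\ge1}\Tr\{(\alpha^*)^r\}\le\frac{K\varrho}{(1-\varrho)^2}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Under (\textbf{A3}), $\|B\|\le L:=3\sum_{k,l}\sqrt{v_{kl}}$. The prior is $\OO$-invariant. By Proposition~\ref{prop}, $\eta^{-2}\Ror(\Sigma)$ is the risk, given $\mathcal O$, of the best estimator of $B$ based on the data and $\mathcal O$.

\medskip\noindent\textbf{Attainable risk.} By the coupling in Lemma~\ref{transfer}, $\eta^{-2}R(\widehat\Sigma_{\alpha^*},\Sigma)$ is bounded and converges in probability to
\[
\sum_{k,l}c_kc_l\{(1-\alpha^*_{kl})^2v_{kl}+(\alpha^*_{kl})^2u_{kl}\}=\Rlin .
\]
The Kullback--Leibler divergence between a GOE matrix shifted by $A$ and an unshifted one is $p^2\|A\|_2^2/4$. Hence, for $\mathcal F$ equal to the data, or to the data and $\mathcal O$,
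\begin{equation}\label{immse}
\E\|B-\E[B\mid\mathcal F]\|_2^2\ge\frac4{\delta p^2}\,\mathcal I(B;Y^\delta\mid\mathcal F).
\end{equation}
For the unconditioned Gaussian prior,
\[
p^{-2}\mathcal I(B;Y,Y^\delta)\longrightarrow\psi(\delta):=\frac14\sum_{k,l}c_kc_l\log\{1+v_{kl}(u_{kl}^{-1}+\delta)\},\qquad4\psi'(0)=\Rlin .
\]
Conditioning on $\|G\|\le3$ changes this information, and its version given $\mathcal O$, by $o(p^2)$. Indeed, the event is determined by $\mathcal O$, its complement is exponentially unlikely, and under any prior the information is at most $Cp^2\E\|B\|_2^2$.

Take $\mathcal F$ to be the data. By the chain rule and Lemma~\ref{transfer}, the right side of \eqref{immse} tends to $4\{\psi(\delta)-\psi(0)\}/\delta$. Letting $\delta\to0$ proves the lower bound for all estimators. By Theorem~\ref{thm1}, $\eta^{-2}R(\widehat\Sigma,\Sigma)$ is bounded and at most $\Rlin+o_P(1)$. Its mean is at least $\Rlin-o(1)$, so it converges to $\Rlin$ in probability.

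\medskip\noindent\textbf{Below the threshold.} The pair $(Y,Y^\delta)$ has a sufficient statistic of the same form as $Y$, with $u_{kl}^{-1}$ replaced by $u_{kl}^{-1}+\delta$. For small $\delta$, its weight matrix still has spectral radius below one. For the unconditioned prior, Lemma~\ref{count} gives
\[
\mathcal I(B;Y,Y^\delta\mid\mathcal O)=\mathcal I(B;Y,Y^\delta)-\mathcal I(\mathcal O;Y,Y^\delta)=p^2\psi(\delta)+o(p^2).
\]
Apply Lemma~\ref{transfer} on each orbit, and \eqref{immse} with $\mathcal F=(\mathrm{data},\mathcal O)$. As before, $\liminf\eta^{-2}\E\Ror(\Sigma)\ge\Rlin$. Since $\Ror(\Sigma)\le R(\widehat\Sigma_{\alpha^*},\Sigma)$, convergence in probability follows.

\medskip\noindent\textbf{Above the threshold.} We construct a randomized estimator that uses the data and $\mathcal O$. Hold out a small fixed fraction $\delta$ of each pattern. Until Step 3, the symbols $\widetilde B$, $u$, $\alpha$ and $\varrho$ refer to the retained sample and its optimal weights. For small $\delta$, the value $\varrho$ stays bounded away from one from above. Constants below are uniform in such $\delta$.

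Let $X$ be $\widetilde B$ with block $(k,l)$ divided by $\sqrt{v_{kl}+u_{kl}}$. We will take limits in probability of normalized traces of fixed polynomials. For this purpose, Lemma~\ref{transfer} and \eqref{opnorm} allow us to treat $G$ and $X$ as jointly Gaussian GOE matrices with correlation $\sqrt{\alpha_{kl}}$ in block $(k,l)$.

\medskip\noindent\textbf{Step 1}: Wick words.

Let $N$ be an independent $p\times p$ matrix with independent $N(0,1/p)$ entries. For letters $A,A'\in\{G,X,N,N^\top\}$, put $\sigma_{kl}(A,A')=p\,\E A_{ab}A'_{ba}$, where $a\ne b$ lie in modalities $k$ and $l$. For a walk $w=(k_0,\dots,k_m)$ on $\{1,\dots,K\}$, define Wick words by $[\ ]_{(k)}=\Pi_k$ and
\[
\begin{split}
[A_1\cdots A_m]_w={}&\Pi_{k_0}A_1[A_2\cdots A_m]_{(k_1,\dots,k_m)}\\
&-\mathbf 1\{k_0=k_2\}\,c_{k_1}\sigma_{k_0k_1}(A_1,A_2)[A_3\cdots A_m]_{(k_2,\dots,k_m)},
\end{split}
\]
omitting the second term when $m=1$. We write $[A]_w$ when all letters equal $A$. We use two standard properties of operator-valued semicircular systems \citep{shl}.

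\emph{Product rule.} Suppose the first of two Wick words ends at the vertex where the second starts. Their product is the sum, over $j\ge0$, of the concatenated Wick words obtained by cancelling the last $j$ letters of the first against the first $j$ letters of the second. The second walk must retrace these $j$ steps. Cancelling $A$ and $A'$ along $k\to l\to k$ contributes the factor $c_l\sigma_{kl}(A,A')$. This follows from the recursion by induction.

\emph{Orthogonality.} Wick words on different walks are asymptotically orthogonal, and
\[
\|[A_1\cdots A_m]_w\|_2^2\to c_{k_0}\cdots c_{k_m}
\]
in probability. Indeed, normalized traces of Gaussian matrices converge to sums over noncrossing pairings \citep{voi,agz}. The subtraction removes pairings within a Wick word, which leaves only the fully nested pairing.

\medskip\noindent\textbf{Step 2}: amplifying a weak seed.

Let $U$ be an independent Haar element of $\OO$, and put $A=U^\top GU$. Given $\mathcal O$, the matrix $A$ is independent of $G$ and the data, so our estimator may use it. Fix $m\ge1$. Suppose for now that we also receive the seed
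\[
\Omega=(\varrho^{-m/2}I+N)U .
\]
Let $f$ be the positive unit vector with $\alpha f=\varrho f$. For a walk $w=(k_0,\dots,k_j)$ with $k_0=1$, put
\[
a_w=f_{k_j}\prod_{i=1}^j\frac{\sqrt{\alpha_{k_{i-1}k_i}}}{c_{k_i}} .
\]
Write $\bar w$ for the reversed walk. Let $\bar ww'$ be $\bar w$, followed by one step from $1$ to $1$, followed by $w'$. Define
\[
T(\Omega)=\varrho^{-m}\sum_{w,w'}a_wa_{w'}\,[X]_w\,\Omega\,[A]_{\bar ww'}\,\Omega^\top[X]_{\bar w'},
\]
where $w$ and $w'$ have $m$ steps and start at $1$. Here $[A]_{\bar ww'}=U^\top[G]_{\bar ww'}U$ is a polynomial in $A$ and the $\Pi_k$. The matrix $U$ therefore cancels from $T(\Omega)$.

Expand $T(\Omega)$ by the product rule. The middle letter $G$ is never cancelled, so the two sides expand separately. On one side, choose the term $\varrho^{-m/2}I$ of the seed and cancel $m-j$ steps. Each cancelled step $k\to l$ contributes $(\sqrt{\alpha_{kl}}/c_l)\,c_l\sqrt{\alpha_{kl}}=\alpha_{kl}$. Summing over these steps gives $\varrho^{m-j}$, because $\alpha f=\varrho f$. Including half of the prefactor, a remaining walk $w$ of $j$ steps has coefficient $\varrho^{-j}a_w$. If we choose $N$ instead, nothing cancels and the coefficient is $\varrho^{-m/2}a_w$; label this case $j=*$. We obtain
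\[
T(\Omega)=\sum_{j,j'\in\{0,\dots,m,*\}}T_{jj'},\qquad T_{00}=f_1^2\,\Pi_1G\,\Pi_1 .
\]
Within $T_{jj'}$, different pairs of remaining walks give asymptotically orthogonal Wick words. Each remaining walk is traversed out and back, and
\[
\sum_{w\text{ with }j\text{ steps}}a_w^2\,\frac{(c_{k_0}\cdots c_{k_j})^2}{c_{k_j}}\le C\varrho^j .
\]
Hence $\|T_{jj'}\|_2\le Cs_js_{j'}+o_P(1)$, where $s_j=\varrho^{-j/2}$ and $s_*=1$. Since $\varrho>1$, these bounds are summable. Thus $\|T(\Omega)\|_2\le C_2+o_P(1)$, with $C_2$ independent of $m$.

The residual $B-\alpha\circ\widetilde B$ is a combination of Wick words with one letter. It is asymptotically orthogonal to every $T_{jj'}$ except $T_{00}$, so
\[
\langle B-\alpha\circ\widetilde B,T(\Omega)\rangle\longrightarrow q:=f_1^2c_1^2\sqrt{v_{11}}\,(1-\alpha_{11})>0 .
\]
The candidate $\alpha\circ\widetilde B+qC_2^{-2}T(\Omega)$ therefore improves the limiting linear loss by at least $q^2/C_2^2$. This gain is bounded below independently of $m$ and of small $\delta$. Let $B(\Omega)$ be the projection of the candidate on the symmetric matrices of operator norm at most $L$.

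The limiting linear loss of the retained sample tends to $\Rlin$ as $\delta\to0$. We can thus fix $\delta>0$ and $\Delta>0$ such that, for every fixed $m$,
\begin{equation}\label{good}
\|B(\Omega)-B\|_2^2\le\Rlin-3\Delta
\end{equation}
with probability tending to one.

\medskip\noindent\textbf{Step 3}: removing the seed.

Condition on $G$, $U$ and the retained data. Let $\mathcal E$ be the set of seeds satisfying \eqref{good}. Let $P_1$ be the law of $\Omega$ and $P_0$ that of $N$. With probability tending to one, $P_1(\mathcal E)\ge1/2$.

Put $\zeta=\varrho^{-m}$. The law $P_1$ is $P_0$ shifted by $\sqrt\zeta\,U$, so $\int(dP_1/dP_0)^2dP_0=e^{\zeta p^2}$. By Cauchy--Schwarz, $P_0(\mathcal E)\ge e^{-\zeta p^2}/4$. Now draw $\lceil e^{2\zeta p^2}\rceil$ independent seeds from $P_0$, which requires no knowledge of $U$. With probability tending to one, some seed lies in $\mathcal E$.

Among the resulting candidates, select the one nearest to the held-out estimate $\widetilde B''$. Use \eqref{select}, and \eqref{valid} with $x=3\zeta p^2$ and a union bound. With probability tending to one, the selected candidate has loss at most
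\[
\Rlin-3\Delta+C\big(\sqrt{\zeta/\delta}+\eta\zeta/\delta\big)\le\Rlin-2\Delta,
\]
once $m$ is fixed large enough. Its loss is always at most $4L^2$. Its risk given $\mathcal O$ is therefore at most $\Rlin-\Delta$ with probability tending to one, and the oracle does at least as well. The final assertion of the theorem follows from the lower bound for all estimators, since $\eta^{-2}\Ror(\Sigma)\le L^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
The regret is nonnegative because $\Ror(I)=0$. Under (\textbf{A2}), $\|\Sigma-I\|\le M$, so Theorem~\ref{thm1} gives the first claim with $\gamma_1=M^2/c$.

If the second claim failed for every $\gamma_0$, a diagonal argument would give a sequence satisfying (\textbf{A1}) with $p/n\to0$ and $\mathrm{Reg}=o(p/n)$. Choose $v$ so large that every $\alpha^*_{kl}$ exceeds $1/2$. Then $\varrho>K/2\ge1$. The matrices in (\textbf{A3}) eventually satisfy (\textbf{A2}), which contradicts Theorem~\ref{thm2}.
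\end{proof}

\end{document}
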